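# CURVATURE DRIFT AND THE QUERY COST OF TRAINING DATA ATTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unrolled data attribution carries the effect of a replaced example through $T$ training Hessians. PathGram substitutes one shared matrix for all of them and can then correct the result at four checkpoints. We ask how far such estimators can be improved when every training Hessian lies between $1-\delta$ and $1+\delta$ times the shared matrix. The step size is constant and at most the inverse of that matrix's largest eigenvalue. Errors are measured in its norm, relative to the largest shared response, and dimension is unrestricted.

For $\delta$ bounded away from one, the worst-case squared error of shared propagation has order $T^\gamma-1$, where
$$\gamma=\frac{1-\sqrt{1-\delta^2}}{1+\sqrt{1-\delta^2}}.$$
For fixed $\delta$, no deterministic estimator with $T/8$ Hessian queries improves this order. A randomized estimator with $1\le q\le T/8$ queries has squared error $\Omega(T^\gamma/q)$. These lower bounds also hold for complete replacements with smooth convex losses, if slightly more drift is allowed off the training path. For $\delta\le1/7$, checkpoints drawn from a heavy-tailed renewal process estimate the tangent response to any fixed accuracy with sublinearly many Hessian–vector products. The optimal exponent of $T$ in this count is $(1/4+o(1))\delta^2$ as $\delta\to0$.

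## 1 INTRODUCTION

Training data attribution estimates what a model would have learned from different data (Koh & Liang, 2017). Differentiating through training gives the exact first-order response, at one Hessian–vector product (HVP) per update (Hara et al., 2019). Cheaper estimators treat curvature as constant over long stretches of training (Bae et al., 2024).

PathGram (Anonymous, 2027) uses a single reference Hessian for the whole run. Its refinement, M4, measures four further gradients at fixed times. Both are accurate in the reported experiments. The accompanying error bound adds the curvature mismatches of all updates, so it grows linearly with the horizon. The accompanying query lower bound uses nonconvex risks. Neither result settles the favorable case in which the loss is convex and the reference is close to every Hessian.

That case is harder than it appears. A small mismatch can move part of a response into a direction that relaxes faster. The enlarged response can then feed a still faster direction. Each time scale multiplies the squared response by $1+\Theta(\delta^2)$, and a run contains logarithmically many scales.

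In the drift model of Definition 1, we obtain three results.

- **The error of shared curvature.** We find the worst-case error up to constants, including its exact exponent (Theorem 2). For small drift it has order $\delta\sqrt{\log T}$ until it reaches order one, and it then grows as $T^{\gamma/2}$.
- **The limit of checkpoint refinement.** For fixed $\delta$, deterministic estimators retain error $\Omega(T^{\gamma/2})$ after $T/8$ adaptive queries. Randomization can gain at most a factor of order $\sqrt q$ from $q\le T/8$ queries (Theorem 3 and Proposition 4).
- **An estimator with the right leading exponent.** For $\delta\le1/7$, renewal checkpoints need sublinearly many HVPs at fixed accuracy. Their exponent matches the lower bound to leading order as $\delta\to0$ (Theorem 5 and Corollary 6).

## 2 RELATED WORK

**Approximate unrolling.** The response recursion, the shared reference and the finite-horizon stability dimension (FHSD) below follow Anonymous (2027). In our normalization, their Proposition 6 bounds the error by $\delta T$. Their Theorem 10 reveals all derivatives on the base path and hides signs off the path in a nonconvex risk. Our lower bound is complementary: the loss is convex, and derivative queries on the path are counted. SOURCE (Bae et al., 2024) and DeltaGrad (Wu et al., 2020) are other ways to reuse curvature between checkpoints.

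**Rough parabolic coefficients.** Our recursion is a discrete parabolic equation with no time regularity. Such equations have maximal $L^p$ regularity on the dual form domain for $p$ near two (Disser et al., 2017). Stronger regularity can fail (Fackler, 2017; Bechtel et al., 2024; Niebel, 2026). We borrow the idea of a self-similar singular solution from Mooney (2021). We know of no earlier determination of the terminal growth exponent as a function of the ellipticity ratio.

**Last-iterate analysis.** Weights indexed by the remaining time are used by Zamani & Glineur (2023). Attia et al. (2025) develop them into SGD upper bounds that lose a step-dependent power of $T$. Our potential also depends on the remaining time, with a separate weight for each eigenvalue.

**Randomized propagation.** Sampling a Neumann series goes back to von Neumann and Ulam (Forsythe & Leibler, 1950). We use inverse inclusion probabilities (Horvitz & Thompson, 1952) and the gap law of Sibuya (1979). Tallec & Ollivier (2017) debias backpropagation with random truncation lengths. Heinrich & Milla (2008) and Eisenmann et al. (2019) study randomized solvers for differential equations. Our lower bound uses the classical hidden-sign argument for integration (Bakhvalov, 1959). The new elements are the amplifier that fixes the exponent and the second-moment bound for renewal sampling, which is uniform over the spectrum.

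## 3 PROBLEM SETUP

Consider $T$ gradient updates with step size $\eta$ on $n$ examples. Replacing one example changes the batch gradient at step $t$ by $\xi_t/n$. Let $G_t$ be the batch Hessian on the original path. The scaled tangent response $g_t$ and its shared approximation $\bar g_t$ start at zero and satisfy
$$g_{t+1}=(I-\eta G_t)g_t-\eta\xi_t,\qquad \bar g_{t+1}=(I-\eta\bar G)\bar g_t-\eta\xi_t .$$
The second recursion is PathGram with no rank truncation. Write $\|x\|_{\bar G}^2=x^\top\bar Gx$.

**Definition 1 (Drift model).** An instance with drift $\delta\in(0,1)$ has any finite dimension, arbitrary forcing, and symmetric matrices with
$$0\prec\eta\bar G\preceq I,\qquad (1-\delta)\bar G\preceq G_t\preceq(1+\delta)\bar G .$$
We normalize the forcing so that $\max_{t\le T}\|\bar g_t\|_{\bar G}\le1$.

An estimator knows $T,\delta,\eta,\bar G$ and the forcing. A query $(t,v)$ returns $G_tv$. We count only these queries, so computations with $\bar G$ are free.

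Throughout,
$$\mu=\sqrt{1-\delta^2},\qquad \omega=1+\mu,\qquad \gamma=\frac{1-\mu}{1+\mu}=\frac{\delta^2}{\omega^2}.$$
Thus $\delta^2/4\le\gamma\le\delta^2$. With $\kappa=(1+\delta)/(1-\delta)$, we have $\gamma=\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$.

### 3.1 Following the error through training

Set $\Lambda=\eta\bar G$ and write $G_t=\bar G^{1/2}(I+N_t)\bar G^{1/2}$, so that $\|N_t\|\le\delta$. Let $r_t=\bar G^{1/2}g_t$, $\bar r_t=\bar G^{1/2}\bar g_t$ and $\rho_t=r_t-\bar r_t$. Then $\rho_0=0$ and
$$\rho_{t+1}=(I-\Lambda)\rho_t-\Lambda N_t(\bar r_t+\rho_t).\tag{1}$$
One product with $N_t$ costs one query.

### 3.2 Why drift compounds

A *cascade* consists of a diagonal matrix $\Lambda'$ with entries in $(0,1)$ and vectors satisfying
$$y_0=0,\qquad y_{i+1}=(I-\Lambda')y_i+\Lambda'e_i,\qquad \|e_i\|^2\le\delta^2(1+\|y_i\|^2).\tag{2}$$
Its *gain* is the final value of $1+\|y\|^2$. Initial steps with $e_i=0$ lengthen a cascade without changing its gain.

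Every cascade of length $T-1$ yields an instance. Add a unit coordinate vector $f$, and take $\eta=1$, $\bar G=1\oplus\Lambda'$ and $\xi_t=-f$. Then $\bar r_t=f$ for $t\ge1$. Put $N_0=0$. By (2), a scaled reflection $N_{i+1}$ of norm at most $\delta$ maps $f+y_i$ to $-e_i$. With these choices, $r_{i+1}=f+y_i$ and $\rho_T=y_{T-1}$.

For an example, take $m$ phases of lengths $n_j=2^{m-j}$, $1\le j\le m$. Give coordinate $j$ the rate $1/(2n_j)$. During phase $j$, apply the control $\delta B_j$ to that coordinate only, where $B_j^2=(1+\delta^2/32)^{j-1}$. The coordinate reaches at least $(1-e^{-1/2})\delta B_j$. Fewer than $n_j$ steps remain, so it keeps at least half of this value. After phase $j$, we therefore always have
$$1+\|y\|^2\ge1+\frac{\delta^2}{32}\sum_{i\le j}B_i^2=B_{j+1}^2 .$$
This verifies (2). The resulting *dyadic cascade* has length $2^m-1$ and gain at least $(1+\delta^2/32)^m$.

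## 4 LIMITS OF SHARED CURVATURE

### 4.1 How large can the propagation error be?

**Theorem 2 (Sharp drift exponent).** *For each $\delta_0<1$ there are $c,C>0$ such that, for all $0<\delta\le\delta_0$ and $T\ge2$,*
$$c\,(T^\gamma-1)\le\sup\|g_T-\bar g_T\|_{\bar G}^2\le C\,(T^\gamma-1).$$
*The supremum is over Definition 1. The lower bound holds with forcing that is constant in time.*

For example, $\kappa=4$ gives $\gamma=1/9$. The upper bound combines a potential indexed by the remaining time with a local energy estimate. The lower bound replaces the dyadic cascade by a self-similar one (Appendix A).

Drift also changes the interpretation of FHSD, which here is $D_T=\mathbb E\|g_T\|_{\bar G}^2$ over candidate replacements. Take time-constant forcing with $\mathbb E\xi\xi^\top=\bar G$. If $G_t=\bar G$, then $D_T$ is at most the dimension $p$ (Anonymous, 2027, Appendix B.5). Now use the Hessians of the dyadic cascade with $m=p-1$, and write $g_T=S\xi$. Then
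$$D_T=\|\bar G^{1/2}S\bar G^{1/2}\|_F^2\ge\|\bar G^{1/2}Sf\|^2\ge(1+\delta^2/32)^{p-1}.$$
Any fixed drift can thus make FHSD exponential in the dimension, at horizon $2^{p-1}$.

### 4.2 How much can checkpoints repair?

**Theorem 3 (Query lower bound).** *Fix $\delta\in(0,1)$ and integers $1\le q\le T/8$. There is a family of instances sharing $\eta,\bar G$ and the forcing, and a vector $v$ with $v^\top\bar G^{-1}v=1$, with the following properties.*

1. *Every deterministic estimator of $v^\top g_T$ with at most $q$ queries has error at least $c_\delta T^{\gamma/2}$ on some member.*
2. *Every randomized estimator with at most $q$ expected queries has root-mean-square error at least $c_\delta T^{\gamma/2}/\sqrt q$ on some member.*

*Queries may be adaptive and may return the whole matrix $G_t$.*

The construction hides signs in the first half of training. A cascade known to the estimator amplifies their average in the second half. The next result places these instances inside actual training runs.

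**Proposition 4 (Convex realization).** *Let $\delta<\delta'<1$. After one coordinate is added, each lower-bound instance of Theorems 2 and 3 arises from full-batch gradient descent on a $C^\infty$ convex loss. Its Hessian lies between $(1-\delta')\bar G$ and $(1+\delta')\bar G$ everywhere and equals $\bar G$ at the final iterate. For $n\ge C_{\delta,\delta'}T^{\gamma/2}$, complete replacement moves the final iterate by exactly $g_T/n$.*

*In Theorem 3, all members share the base path. The lower bounds persist when a query returns all derivatives of the loss at any chosen point.*

With evaluation loss $v^\top w$, the quantity $v^\top g_T$ is $n$ times the retraining loss change. Theorem 3 therefore covers M4 and every other deterministic placement of up to $T/8$ gradient measurements. Appendix B proves both results.

## 5 THE RENEWAL ESTIMATOR

Independent checkpoints are unlikely to fall close together, so they miss interactions carried by fast directions. We use checkpoints that cluster at every scale.

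### 5.1 Drawing the checkpoints

Fix $\alpha\in(0,1)$. Let $\mathcal R$ contain zero and the partial sums of independent gaps with probability generating function $1-(1-z)^\alpha$. The inclusion probabilities $u_\tau=\Pr(\tau\in\mathcal R)$ have generating function $(1-z)^{-\alpha}$. Hence
$$u_0=1,\qquad (\tau+1)u_{\tau+1}=(\tau+\alpha)u_\tau .\tag{3}$$
The expected number of points in $[1,T]$ is at most $\prod_{j\le T}(1+\alpha/j)\le3T^\alpha$. The probability of containing a chain of times is the product of $u$ over its gaps. Reweighting each gap therefore makes every term of the Neumann series unbiased.

### 5.2 Correcting the shared response

Write $K_\tau=\Lambda(I-\Lambda)^{\tau-1}$. For integers $0\le j\le\log_2T$, block $j$ runs from $a=\max\{0,T-2^{j+1}+1\}$ to $b=T-2^j+1$. Fix a depth $m$ and a repetition count $R$. Starting from $\hat\rho_0=0$, process the blocks in chronological order.

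1. Draw a fresh set $\mathcal S=(b-\mathcal R)\cap[a,b]$.
2. For $t\in\mathcal S$ and $1\le\ell\le m$, compute
$$X_t^{(0)}=\bar r_t+(I-\Lambda)^{t-a}\hat\rho_a,\qquad X_t^{(\ell)}=-\sum_{s\in\mathcal S,\ s<t}\frac{K_{t-s}}{u_{t-s}}N_sX_s^{(\ell-1)}.$$
3. Average $\sum_{\ell=1}^mX_b^{(\ell)}$ over $R$ independent draws. Add $(I-\Lambda)^{b-a}\hat\rho_a$ to obtain $\hat\rho_b$.

The output is $\hat g_T=\bar g_T+\bar G^{-1/2}\hat\rho_T$. Each draw uses at most $3mT^\alpha$ queries in expectation.

**Theorem 5 (Renewal upper bound).** *Let $0<\delta\le1/7$, $T\ge2$, $\epsilon\in(0,1]$ and $\theta\in[1,1/\delta]$. For suitable $\alpha,m,R$, every instance satisfies $\mathbb E\|\hat g_T-g_T\|_{\bar G}^2\le\epsilon^2$. The expected number of queries is at most*
$$C_\delta\,T^{40\delta^2/\theta^2}\left(\frac{T^\gamma}{\epsilon^2}\right)^{1+\log\theta/\log(1/\delta)}\log^8(T/\epsilon).$$

Taking $\theta=1$ gives $\tilde O(T^{41\delta^2}/\epsilon^2)$ queries. At fixed accuracy this is sublinear throughout the stated range. Appendix C gives the proof.

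### 5.3 The resulting query exponent

Let $Q(T)$ be the least worst-case expected number of queries that guarantees root-mean-square error $\epsilon$ in $\|\cdot\|_{\bar G}$.

**Corollary 6 (Leading exponent).** *For fixed $\epsilon\in(0,1]$ and $0<\delta\le1/7$,*
$$\gamma\le\liminf_{T\to\infty}\frac{\log Q(T)}{\log T}\le\limsup_{T\to\infty}\frac{\log Q(T)}{\log T}\le\gamma\left(1+\frac{160+\frac12\log\log(1/\delta)}{\log(1/\delta)}\right).$$
*Both limits equal $(1/4+o(1))\delta^2$ as $\delta\to0$. Deterministic estimators need more than $\lfloor T/8\rfloor$ queries for all large $T$.*

The lower bounds follow from Theorem 3. For the upper bound, take $\theta^2=\log(1/\delta)$ in Theorem 5 and use $\delta^2\le4\gamma$.

## 6 CONCLUSION

Under relative curvature drift, shared propagation has worst-case error of order $\sqrt{T^\gamma-1}$. For fixed drift, this order is optimal among deterministic estimators with up to $T/8$ queries. For small drift, clustered random checkpoints achieve fixed accuracy with an asymptotically optimal query exponent.

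These are worst-case statements, and they do not conflict with PathGram's measured accuracy. Our estimator targets the tangent response, its constants are large, and we have not tested it. The exact randomized exponent at a fixed $\delta$ remains open, as does a sublinear estimator for $\delta$ near one.

## REFERENCES

Anonymous. Cross-epoch interactions in training data attribution. Submission to ICLR, 2027.

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

J. Bae, W. Lin, J. Lorraine, and R. Grosse. Training data attribution via approximate unrolling. *NeurIPS*, 2024.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

S. Bechtel, C. Mooney, and M. Veraar. Counterexamples to maximal regularity for operators in divergence form. arXiv:2401.05550, 2024.

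K. Disser, A. F. M. ter Elst, and J. Rehberg. On maximal parabolic regularity for non-autonomous parabolic operators. *J. Differential Equations*, 262, 2017.

M. Eisenmann, M. Kovács, R. Kruse, and S. Larsson. On a randomized backward Euler method for nonlinear evolution equations with time-irregular coefficients. *Found. Comput. Math.*, 19, 2019.

S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. *Ann. Inst. H. Poincaré C*, 34, 2017.

G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 4, 1950.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

S. Heinrich and B. Milla. The randomized complexity of initial value problems. *J. Complexity*, 24, 2008.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

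P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

C. Mooney. Singularities of complex-valued solutions to linear parabolic equations. *IMRN*, 2021.

L. Niebel. Lions' maximal regularity problem for divergence-form differential operators: failure at the 1/2-Hölder endpoint. arXiv:2608.11194, 2026.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3, 1957.

M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.*, 31, 1979.

C. Tallec and Y. Ollivier. Unbiasing truncated backpropagation through time. arXiv:1705.08209, 2017.

Y. Wu, E. Dobriban, and S. Davidson. DeltaGrad: rapid retraining of machine learning models. *ICML*, 2020.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

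## A PROOF OF THEOREM 2

This appendix establishes the two sides of the drift exponent. Constants depend only on $\delta_0$.

### A.1 A potential for the remaining time

For $\lambda\in(0,1]$ and integers $k\ge0$, define
$$\phi(\lambda)=\frac{\omega\lambda}{1-\mu\lambda},\qquad |x|_k^2=x^\top(I+k\phi(\Lambda))^{-1}x,\qquad \|x\|_{(k)}^2=(k+1)^\gamma|x|_k^2 .$$
Note that $\lambda\le\phi(\lambda)\le\lambda/\gamma$ and $\|x\|_{(0)}=\|x\|$.

**Lemma 7 (One-step inequality).** *For $k\ge1$, $s_k=10/(\mu k^2)$ and all vectors $x,e$,*
$$|(I-\Lambda)x+\Lambda e|_{k-1}^2\le(1+s_k)\left[\Big(1+\frac\gamma k\Big)|x|_k^2+\frac\gamma k\big(\delta^{-2}\|e\|^2-\|x\|^2\big)\right].$$

*Proof.* It suffices to treat one eigenvalue $\lambda$, with scalars $x,e$ and $\phi=\phi(\lambda)$. The bracket equals
$$\frac{1-\gamma\phi}{1+k\phi}\,x^2+\frac{e^2}{\omega^2k},\qquad\text{where}\quad 1-\gamma\phi=\frac{1-\lambda}{1-\mu\lambda}.$$
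By Cauchy–Schwarz, $((1-\lambda)x+\lambda e)^2$ is at most the bracket times
$$S=(1-\lambda)(1-\mu\lambda)(1+k\phi)+\omega^2k\lambda^2=1-\omega\lambda+\mu\lambda^2+k\omega\lambda(1+\mu\lambda).$$
Since $\phi\ge\omega\lambda(1+\mu\lambda+\mu^2\lambda^2)$,
$$S-1-(k-1)\phi\le(1+\omega)\mu\lambda^2-(k-1)\omega\mu^2\lambda^3\le\mu\lambda^2(4-k\mu\lambda)\le s_k .$$
The last step uses $z^2(4-z)\le10$ for $z\ge0$. Hence $S\le(1+s_k)(1+(k-1)\phi)$. ∎

Put $W_k=\prod_{j\le k}(1+s_j)(1+\gamma/j)$. Then $(k+1)^\gamma\le W_k\le C(k+1)^\gamma$. Lemma 7 shows that $W_k|x|_k^2$ cannot increase when an update $x\mapsto(I-\Lambda-\Lambda N_t)x$ lowers $k$ by one. Thus any product $\Psi$ of $k-j$ such updates satisfies
$$\|\Psi x\|_{(j)}\le C\|x\|_{(k)}.\tag{4}$$

### A.2 Upper bound

Index (1) by the remaining time. With $x_k=\rho_{T-k}$, it reads
$$x_{k-1}=(I-\Lambda)x_k+\Lambda e_k,\qquad \|e_k\|\le\delta(1+\|x_k\|).$$
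Extend both sequences by zero for $k>T$, and let $M=\max_k\|x_k\|_{(k)}^2$. Multiply Lemma 7 by $W_{k-1}$ and sum. Since $x_T=0$,
$$M\le C\gamma\sum_{k=1}^Tk^{\gamma-1}(1+2\|x_k\|).\tag{5}$$

To control the right side, fix $k\ge1$ and set $X^2=\sum_{j<k}\|x_j\|^2$. We have
$$x_j=(I-\Lambda)^{k-j}x_k+\sum_{i=j+1}^kK_{i-j}e_i .$$
In each eigendirection, the kernel $K$ has total mass at most one. Young's convolution inequality gives
$$X\le\Big(\sum_{j=1}^k\|(I-\Lambda)^jx_k\|^2\Big)^{1/2}+\delta\big(\sqrt k+X+\|x_k\|\big).$$
Now $\sum_{j=1}^k(1-\lambda)^{2j}\le\min\{k,(1-\lambda)/\lambda\}$ and $\phi(\lambda)(1-\lambda)/\lambda\le2$. The sum in parentheses is therefore at most $3k|x_k|_k^2$. Also,
$$\delta^2\|x_k\|^2\le\delta^2(1+k/\gamma)|x_k|_k^2\le5k|x_k|_k^2.$$
It follows that $(1-\delta)X\le\sqrt k\,(1+4|x_k|_k)$, and so
$$\sum_{j<k}\|x_j\|\le Ck\big(1+k^{-\gamma/2}\sqrt M\big).$$

Apply this with $k=2^{i+1}$ to the terms of (5) with indices in $[2^i,2^{i+1})$. With $D=(2T)^\gamma-1$, we obtain
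$$M\le C\gamma\sum_{0\le i\le\log_2T}\big(2^{i\gamma}+2^{i\gamma/2}\sqrt M\big)\le C\big(D+\sqrt{DM}\big).$$
Here we used $2^\gamma-1\ge\gamma\log2$ and $((2T)^{\gamma/2}-1)^2\le D$. Hence $M\le CD$. Since $D\le3(T^\gamma-1)$ for $T\ge2$,
$$\max_{0\le k\le T}\|\rho_{T-k}\|_{(k)}^2\le C(T^\gamma-1).\tag{6}$$
The case $k=0$ is the upper bound.

### A.3 A self-similar cascade

**Lemma 8 (Optimal gain).** *For every length $\ell\ge2$ there is a finite-dimensional cascade with gain at least $\mu^4\ell^\gamma/1134$.*

*Proof.* We first use a continuum of coordinates $\nu>0$, with rates $\lambda=1-e^{-\nu}$. Let $J=14/\mu^2$ and take norms in $L^2(\pi)$, where
$$\pi(d\nu)=\frac{(2\mu)^\gamma}{\Gamma(\gamma)}\,\nu^{\gamma-1}e^{-2\mu J\nu}\,d\nu .$$

*The profile.* The function $x_\tau=(1+\omega\nu\tau)e^{-\mu\nu\tau}$ satisfies
$$x_\tau-\nu^{-1}\partial_\tau x_\tau=\omega^2\nu\tau e^{-\mu\nu\tau}.$$
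Integrating over $[k-1,k]$ gives $x_{k-1}=(1-\lambda)x_k+\lambda e_k$, where $e_k$ is a weighted average of the right side. In particular, $0\le e_k\le\omega^2\nu k\,e^{-\mu\nu(k-1)}$.

Put $z=k/(k+J)$ and $\Theta=\omega/(2\mu^2)\le\mu^{-2}$. Gamma integrals and the identity $\omega(1+\gamma)=2$ give
$$(k+J)^\gamma\|x_k\|^2=1+\frac{1-\mu}{\mu}z+\frac{1-\mu}{2\mu^2}z^2\ge\Theta z^2+\frac J{k+J},$$
$$(k+J)^\gamma\|e_k\|^2\le\delta^2\Theta z^2\Big(1+\frac1{k+J-1}\Big)^{2+\gamma}\le\delta^2\Big(\Theta z^2+\frac{14}{\mu^2(k+J)}\Big).$$
The first inequality uses $z\ge z^2$. The last uses $(1+s)^3\le1+7s$ on $[0,1]$. Thus $\|e_k\|\le\delta\|x_k\|$ for all $k\ge1$, and $\|x_0\|^2=J^{-\gamma}\ge1/J$.

*Starting from zero.* Let $h=\lfloor\ell/2\rfloor$ and $B^2=27\mu^{-2}h^{-\gamma}$. Discard the coordinates $\nu<1/h$. Their measure is at most $(2\mu/h)^\gamma/\Gamma(1+\gamma)\le3h^{-\gamma}$, and on them $x_k\le3$ for $k\le h$. They contribute at most $B^2$ to $\|x_k\|^2$.

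On the retained coordinates, apply the constant control $x_h/(1-e^{-h\nu})$ for $h$ steps. This moves zero to $x_h$. The control is at most $6h\nu e^{-\mu h\nu}$, so its squared norm is at most $18\gamma\mu^{-2}h^{-\gamma}\le\delta^2B^2$.

Next apply $e_h,\dots,e_1$. Each has squared norm at most $\delta^2$ times the sum of $B^2$ and the squared norm of the retained state. Dividing all states and controls by $B$ gives (2), with gain at least
$$\frac1{JB^2}=\frac{\mu^4h^\gamma}{378}\ge\frac{\mu^4\ell^\gamma}{1134}.$$

*Finite dimension.* For finitely many integrable functions, some finitely supported nonnegative measure reproduces all their integrals (Richter, 1957). Apply this to the squares of the states and controls. Scaling each atom's coordinate by the square root of its mass gives a Euclidean cascade with the same norms. ∎

### A.4 Lower bound

By Section 3.2 and Lemma 8, the supremum in Theorem 2 is at least $c_1T^\gamma-1$ for $T\ge3$, where $c_1\in(0,1)$ depends only on $\delta_0$. This suffices when $T^\gamma\ge2/c_1$.

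Otherwise, $T^\gamma-1\le(2/c_1)\delta^2\log T$. The dyadic cascade with $m=\lfloor\log_2T\rfloor$ then gives squared error at least $m\delta^2/32\ge c(T^\gamma-1)$. ∎

## B PROOFS OF THE QUERY LOWER BOUNDS

This appendix builds the hard family and then the convex losses that produce it.

### B.1 Proof of Theorem 3

Let $h=\lfloor T/4\rfloor$, so that $h\ge T/8$ and $h\ge2q$. Take a cascade $(\Lambda',y_i,e_i)$ of length $T-2h-1$ from Lemma 8. Add two unit coordinate vectors $f$ and $f'$, with rates $1$ and $1/T$. Set $\eta=1$ and $\xi_t=-f$, so that $\bar r_t=f$ for $t\ge1$.

*Hidden phase.* Put $N_t=0$ for even $t\le2h$. For odd $t<2h$, put
$$N_t=-\delta\sigma_t\,(ff'^\top+f'f^\top),\qquad \sigma_t\in\{-1,0,1\}.$$
Every even step resets the $f$ coordinate to one. Consequently
$$r_{2h+1}=f+Zf',\qquad Z=\frac\delta T\sum_{t\text{ odd}}\sigma_t(1-1/T)^{2h-t}.$$
Each coefficient in $Z$ is at least $\delta/(4T)$.

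*Public phase.* Define $x_i=(1-1/T)^if'+y_i/4$. Its $f'$ coordinate is at least $1/4$, so (2) gives $\|e_i/4\|\le\delta\|x_i\|$. Choose a symmetric $N_{2h+1+i}$ of norm at most $\delta$ that vanishes on $f$ and maps $x_i$ to $-e_i/4$. These matrices do not depend on $\sigma$.

Let $x$ be the last of the vectors $x_i$. By linearity and Lemma 8,
$$r_T=f+Zx,\qquad \|x\|^2\ge c_\delta T^\gamma.$$
With $v=\bar G^{1/2}x/\|x\|$, the target is $v^\top g_T=Z\|x\|$. Each query reveals at most one $\sigma_t$.

*Deterministic estimators.* Answer every query as if all signs were $+1$. At least $h/2$ signs remain unqueried. Setting all of them to $+1$, or all to $-1$, produces the same transcript. The two targets differ by at least $h\delta\|x\|/(4T)\ge\delta\|x\|/32$, which proves the first claim.

*Randomized estimators.* Form $2q$ groups of $\lfloor h/(2q)\rfloor\ge T/(32q)$ hidden steps. Give each group one independent uniform sign, and set any leftover $\sigma_t$ to zero. Each group has coefficient at least $\delta/(128q)$ in $Z$.

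Given the estimator's random seed and transcript, the signs of unqueried groups remain independent and uniform. Their expected number is at least $q$. The mean squared error is at least the expected conditional variance of the target, which is at least
$$q\Big(\frac{\delta}{128q}\Big)^2\|x\|^2\ge\frac{c_\delta T^\gamma}q .$$
Some member of the family has at least this mean squared error. ∎

### B.2 Proof of Proposition 4

Add a unit clock vector $f''$ with reference curvature $1/T$, and extend each $N_t$ by zero. In the coordinates $x=\bar G^{1/2}w$, define $x_t=12T(1-1/T)^tf''$ for $0\le t\le T$. These points are at least three apart.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. For $\beta\in(0,1)$, let $\chi(x)=\chi_0(\beta\log\|x\|)$, with $\chi(0)=1$. Then $\|x\|\|\nabla\chi\|$ and $\|x\|^2\|\nabla^2\chi\|$ are $O(\beta)$. Set
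$$F(w)=\frac12\|x\|^2+\frac12\sum_{t<T}\chi(x-x_t)\,(x-x_t)^\top N_t(x-x_t).$$
The summands have disjoint supports. By the product rule, each has Hessian norm at most $\delta(1+O(\beta))$ in the $x$ coordinates. A small $\beta$, depending only on $\delta$ and $\delta'$, gives the global Hessian bounds and hence convexity.

Use the sample loss $F(w)+z^\top w$. All original examples have $z=0$, and the replacement has $z=-f$. Unit-step gradient descent started at $x_0$ visits exactly the points $x_t$. The Hessian there is $G_t$ for $t<T$ and $\bar G$ for $t=T$. The forcing is $-f$.

The function $F$ is quadratic within distance $e^{-1/\beta}$ of each $x_t$. Theorem 2 gives $\|r_t\|\le C_\delta T^{\gamma/2}$ for all $t\le T$. For $n>C_\delta e^{1/\beta}T^{\gamma/2}$, induction therefore shows that the replaced run visits exactly $x_t+r_t/n$.

Finally, every point has a neighborhood that meets at most one support. All derivatives at that point can thus be computed from one query returning $G_t$, and Theorem 3 applies. ∎

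## C PROOF OF THEOREM 5

This appendix bounds the second moment of one renewal sum, then the error of one block, and then the error of the run. Constants may depend on $\delta$.

### C.1 Renewal sums

**Lemma 9 (Uniform second moment).** *Fix $\lambda\in(0,1]$ and put $k_\tau=\lambda(1-\lambda)^{\tau-1}$. For $\tau\in\mathcal R$, let $Y_\tau$ be a real function of $\mathcal R\cap[\tau,\infty)$ that vanishes for all $\tau$ beyond a fixed bound. Then*
$$\mathbb E\Big(\sum_{\tau\in\mathcal R,\ \tau\ge1}\frac{k_\tau}{u_\tau}Y_\tau\Big)^2\le\frac{40}\alpha\sum_{\tau\ge1}k_\tau\,\mathbb E[Y_\tau^2\mid\tau\in\mathcal R].$$

*Proof.* By (3), $u_\tau$ decreases, while $\tau u_\tau=\alpha\sum_{i<\tau}u_i$ increases. Hence $u_i\le2u_d$ whenever $i\ge d/2$.

Put $a_0=0$ and $a_\tau=k_\tau/u_\tau$. Since $k_\tau\le1/\tau$,
$$a_\tau\le\frac1{\alpha\sum_{i<h}u_i}\qquad\text{for }\tau\ge h\ge1.\tag{7}$$
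We first show that, for $0\le s\le\tau$,
$$\mathbb E\Big[\sum_{t\in\mathcal R\cap[s,\tau]}a_t\ \Big|\ s,\tau\in\mathcal R\Big]\le M:=\frac8\alpha.\tag{8}$$
Let $d=\tau-s$. The conditional probability that $s+i\in\mathcal R$ is
$$u_iu_{d-i}/u_d\le2u_{\min\{i,d-i\}}.$$
We split the indices into three sets.

- Suppose $i\le d/2$ and $i\ge s$. Then $u_i\le2u_{s+i}$, so these terms contribute at most $4\sum_tk_t\le4$.
- Suppose $i\le d/2$ and $i<s$. By (7) with $h=s$, these terms contribute at most $2/\alpha$.
- Suppose $i>d/2$, and put $h=\lceil\tau/2\rceil$. Then $d-i<h\le s+i$, so (7) again bounds the contribution by $2/\alpha$.

This proves (8).

Let $A_\tau=\sum_{t\in\mathcal R\cap[0,\tau]}a_t$. Inequality (8) gives $\mathbb E[A_\tau\mid\tau\in\mathcal R]\le M$. Ordering the pairs in $A_\tau^2$ and applying (8) twice gives $\mathbb E[A_\tau^2\mid\tau\in\mathcal R]\le2M^2$. Therefore
$$\mathbb E[(M+A_\tau)^2\mid\tau\in\mathcal R]\le5M^2.$$

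For every realization, telescoping gives $\sum_{\tau\in\mathcal R}a_\tau/(M+A_\tau)^2\le1/M$. Cauchy–Schwarz then yields
$$\Big(\sum_{\tau\in\mathcal R}a_\tau Y_\tau\Big)^2\le\frac1M\sum_{\tau\in\mathcal R}a_\tau(M+A_\tau)^2Y_\tau^2 .$$
Given $\tau\in\mathcal R$, the weight $A_\tau$ depends on earlier gaps and $Y_\tau$ on later gaps, so they are independent. Taking expectations and using $a_\tau u_\tau=k_\tau$ gives the constant $5M=40/\alpha$. ∎

### C.2 Accuracy of one block

Choose $\alpha=40\delta^2/\theta^2<1$. Fix a block $[a,b]$ and condition on $\hat\rho_a$. For all $t\in[a,b]$, define
$$x_t^{(0)}=\bar r_t+(I-\Lambda)^{t-a}\hat\rho_a,\qquad x_t^{(\ell)}=-\sum_{a\le s<t}K_{t-s}N_sx_s^{(\ell-1)},$$
and let $P=\sum_{a\le t<b}\|x_t^{(0)}\|^2$. Running (1) exactly from $\hat\rho_a$ would return
$$(I-\Lambda)^{b-a}\hat\rho_a+\sum_{\ell\ge1}x_b^{(\ell)},$$
where the sum is finite. Let $\zeta$ be $\hat\rho_b$ minus this value.

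Write $\mathbb E_t$ for expectation given $t\in\mathcal S$. Under this conditioning, the checkpoints below $t$ form a fresh renewal process started at $t$. Induction on $\ell$ gives $\mathbb E_tX_t^{(\ell)}=x_t^{(\ell)}$. In an eigencoordinate with eigenvalue $\lambda$, Lemma 9 gives
$$\mathbb E_t\big|X_{t,\lambda}^{(\ell)}\big|^2\le\frac{40}\alpha\sum_{a\le s<t}k_{t-s}\,\mathbb E_s\big|(N_sX_s^{(\ell-1)})_\lambda\big|^2.\tag{9}$$

Put $v_\ell=\sum_{a\le t<b}\mathbb E_t\|X_t^{(\ell)}\|^2$. Sum (9) over times and coordinates, using $\sum_\tau k_\tau\le1$ and $\|N_s\|\le\delta$. This gives $v_\ell\le\theta^2v_{\ell-1}$, with $v_0=P$.

At $t=b$, divide (9) by $\lambda$ and use $k_\tau/\lambda\le1$. For the exact terms, Jensen's inequality gives (9) with $1$ in place of $40/\alpha$. We conclude that, for $\ell\ge1$,
$$\mathbb E\|\Lambda^{-1/2}X_b^{(\ell)}\|^2\le\theta^{2\ell}P,\qquad \|\Lambda^{-1/2}x_b^{(\ell)}\|^2\le\delta^{2\ell}P .$$

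For $\sigma\in(0,1)$, let $m$ be the least positive integer with $\delta^m\le\sigma$, and let $R=\lceil4m^2\theta^{2m}/\sigma^2\rceil$. Adding the truncation and sampling errors gives
$$\big(\mathbb E\|\Lambda^{-1/2}\zeta\|^2\big)^{1/2}\le\Big(\frac{\delta^{m+1}}{1-\delta}+\frac{m\theta^m}{\sqrt R}\Big)\sqrt P\le\sigma\sqrt P.\tag{10}$$

### C.3 Accuracy and cost of the run

In block $j$, we have $T-b+1=2^j$ and $b-a\le2^j$, with $2^j\le T-a<2^{j+1}$. Since $1+(2^j-1)\phi(\lambda)\ge2^j\lambda$,
$$\|\zeta\|_{(T-b)}^2\le2^{j(\gamma-1)}\|\Lambda^{-1/2}\zeta\|^2 .$$
Next, $\sum_{i<2^j}(1-\lambda)^{2i}\le\min\{2^j,1/\lambda\}$ and $\phi(\lambda)\le\lambda/\gamma$. Together with $\|\bar r_t\|\le1$, these give
$$P\le C2^j\big(1+|\hat\rho_a|_{T-a}^2\big).$$
Combining the last two bounds with (10) and removing the conditioning,
$$\mathbb E\|\zeta\|_{(T-b)}^2\le C\sigma^2\big(T^\gamma+\mathbb E\|\hat\rho_a\|_{(T-a)}^2\big).\tag{11}$$

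Let $Z$ be the maximum of $(\mathbb E\|\hat\rho_t-\rho_t\|_{(T-t)}^2)^{1/2}$ over block endpoints $t$. It is finite. Recursion (1) is affine, so $\hat\rho_t-\rho_t$ is the sum of the preceding block errors, each propagated by the exact homogeneous updates. Apply (4) to this propagation, (11) to each block error, and (6) to $\rho_a$. There are $O(\log(2T))$ blocks, so for some $C_1\ge1$,
$$Z\le C_1\sigma\log(2T)\,\big(T^{\gamma/2}+Z\big).$$
Choose $\sigma=\epsilon T^{-\gamma/2}/(2C_1\log(2T))$. Then $Z\le\epsilon/2+Z/2$, so $Z\le\epsilon$. At $t=T$ this is the required accuracy.

It remains to count queries. Put $\vartheta=\log\theta/\log(1/\delta)\le1$. The choice of $m$ gives $m\le C\log(T/\epsilon)$ and $\theta^m\le\theta\sigma^{-\vartheta}$. The expected number of queries is at most
$$C\log(2T)\,R\,m\,T^\alpha\le C\log(2T)\,m^3\sigma^{-2(1+\vartheta)}T^\alpha\le C\,T^\alpha\Big(\frac{T^\gamma}{\epsilon^2}\Big)^{1+\vartheta}\log^8(T/\epsilon).$$
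Substituting $\alpha=40\delta^2/\theta^2$ proves Theorem 5. ∎
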